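\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\bm}{\boldsymbol{m}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bB}{\boldsymbol{B}}
\newcommand{\bC}{\boldsymbol{C}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bM}{\boldsymbol{M}}
\newcommand{\bT}{\boldsymbol{T}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\bDelta}{\boldsymbol{\Delta}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Tr}{\mathrm{Tr}}
\newtheorem{lemma}{\textbf{Lemma}}
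\newtheorem{theorem}{\textbf{Theorem}}

\title{Covariance Matrix Adaptation Can Fail on Convex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Evolution strategies that adapt a full covariance matrix are standard tools in black-box optimization and policy search, and are commonly explained as natural gradient descent over Gaussian distributions. This paper asks whether they minimize every convex function, and shows that they do not. We construct an explicit Lipschitz convex function on $\mathbb{R}^n$ on which the natural gradient flow converges to a point that is not a minimizer. For large $n$ this holds for every nontrivial bounded monotone weighting of the ranks, and also for raw function values. It holds on an open set of initial distributions, even when the minimizer starts three standard deviations from the mean. The sampled algorithms remain trapped for an exponentially long time once their sampling noise is polynomially small. In particular, the full CMA-ES, with its default learning rates and step-size control and a population of size $n^5$, needs $e^{\Omega(n)}$ evaluations to reach an accuracy of order $n^{-1/2}$. The lower bound is superpolynomial already for populations of size $n^{3+\epsilon}$. The default logarithmic population size is not covered.
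\end{abstract}

\section{Introduction}
Black-box optimization, in which an objective can be evaluated but not differentiated, arises throughout machine learning, for instance in policy search and hyperparameter tuning. A widely used approach maintains a Gaussian distribution over candidate solutions, ranks a batch of samples, and moves the mean and covariance toward the better ones. The covariance matrix adaptation evolution strategy (CMA-ES) \cite{hansen2001,hansen2016} and natural evolution strategies \cite{xnes,wierstra} take this form, and their core update is a stochastic natural gradient step \cite{akimoto2010,igo}. The main danger for such a method is {\em premature convergence}, where the covariance collapses before the mean reaches a minimizer. Three causes are well understood, and each has a remedy:
\begin{itemize}
\item \textbf{Slopes:} A Gaussian fitted to the best samples loses variance even on a linear function. CMA-ES avoids this by measuring the spread around the old mean \cite{hansen2006}.
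\item \textbf{Sharp ridges:} An isotropic distribution can shrink to fit a narrow valley and then stall \cite{arnold}. A full covariance matrix can stay long in the direction of the valley.
\item \textbf{Sampling noise:} A small batch gives an unreliable update. Larger populations and smaller learning rates bring the algorithm close to a deterministic limit \cite{igo}.
\end{itemize}
A convex function has no spurious local minima. It is therefore natural to ask whether, with all three remedies in place, these methods minimize every convex function. To the best of our knowledge this question has been open, even for the deterministic natural gradient flow.

\subsection{Contributions of this paper}
We answer the question in the negative. Our objective is the maximum of an affine function and two sharp ridges. It is convex and $2$-Lipschitz, and has a unique minimizer.

We first show that the natural gradient flow converges to a point that is not the minimizer (Theorem~\ref{thm:flow}). No fixed choice of bounded monotone rank weights prevents this in high dimension, and neither does the use of raw function values. The shape of the covariance may be learned at any positive rate, and its scale may be learned more slowly than the mean by any factor up to the order of $\sqrt n$. The failure occurs on a neighborhood, of dimension-free radius, of an isotropic initial distribution.

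We then turn to the sampled algorithms. The exponential natural evolution strategy (xNES) and the rank-$\mu$ CMA-ES stay in the same trap for exponentially many evaluations when the ratio of learning rate to population size is polynomially small (Theorem~\ref{thm:nes}). This includes populations of size two. Finally, we treat the full CMA-ES of \cite{hansen2016} with a large population and every other parameter at its default value (Theorem~\ref{thm:cma}). Its step-size rule detects the steady motion of the mean and keeps increasing the step size, but a second choice of constants in the same objective defeats this safeguard.

The construction uses the high dimension twice. The norm of $n-1$ coordinates is nearly constant across a batch, so it can position a kink in the remaining coordinate precisely, and this kink follows the mean as the distribution shrinks. The fluctuations of the same norm dominate the ranking, so that the weights affect the dynamics, to first order, only through a common scalar factor.

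\subsection{Related work}
The convergence theory of evolution strategies with covariance adaptation is a long-standing problem \cite{heES,gwah}. For isotropic Gaussians, the flow is known to converge on convex quadratics, and locally on smooth functions, under conditions on the weights \cite{aah2012,glas2012}. Full-covariance natural gradient dynamics on quadratics are analyzed in \cite{akimoto2012,beyer2014}. Linear convergence has been proved for elitist strategies with a covariance of bounded condition number on a class containing the smooth strongly convex functions \cite{aagm}, for a Hessian-estimating variant on quadratics \cite{heES}, and for CMA-ES on ellipsoidal functions \cite{gissler2024}. Recent work treats convergence of step-size adaptive strategies to local minima \cite{gissler2026}, and an entropy-regularized formulation that uses function values \cite{perspective}. None of these results covers the unmodified algorithms on general convex functions.

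The negative results that we know of concern methods lacking one of the remedies above. They involve a covariance centered at the new mean \cite{hansen2006}, weights that shrink the variance on linear functions \cite{igo}, or isotropic sampling on ridges \cite{arnold,glas2020}. Our example needs none of these features.

Convex counterexamples are known for other popular methods, including Nelder--Mead \cite{mckinnon} and Adam \cite{reddi}. The closest in spirit is Wolfe's \cite{wolfe}, in which steepest descent follows a self-similar path into a nonoptimal kink. We use the same broad device, but must also keep an adaptive metric from correcting the path. The linearization of rank weights in high dimension is familiar from quality gain analysis on quadratics \cite{aah2020}. We prove a version for a nonsmooth objective that controls the whole covariance update. The passage from inward drift to exponential escape times follows the standard argument of \cite{hajek}.

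\subsection{Organization of this paper and notations}
Section~\ref{sec:alg} defines the algorithms and their flow. Section~\ref{sec:flow} presents the counterexample and analyzes the flow. Section~\ref{sec:finite} gives the lower bounds for finite populations, and Section~\ref{sec:conc} states what remains open. The longer proofs are in the appendices.

Vectors and matrices are set in boldface, and $\|\cdot\|$ is the Euclidean norm for vectors and the {\em Frobenius} norm for matrices. We split $\bx=(x_1,\bx_\perp)\in\mathbb{R}\times\mathbb{R}^{n-1}$. For a symmetric matrix $\bG$, let $\tau(\bG)=\Tr(\bG)/n$ and $\bG^\circ=\bG-\tau(\bG)\bI$. The standard normal density and distribution function are $\varphi$ and $\Phi$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $O(\cdot)$ denotes a term whose norm is bounded up to such a constant.

\section{Gaussian Search Strategies}\label{sec:alg}
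All the methods that we consider follow Algorithm~\ref{alg:es}. We assume exact arithmetic and no restarts.

\begin{algorithm}[h]
\caption{Evolution Strategy with Covariance Adaptation}\label{alg:es}
\textbf{Input:} A mean $\bm_0$, a covariance $\bC_0\succ0$, and weights $w_1\ge\dots\ge w_\lambda$ with $\lambda\ge2$;
\begin{algorithmic}[1]
\FOR{$t=0,1,\ldots$}
\STATE Draw independent $\bz_1,\ldots,\bz_\lambda\sim\mathcal{N}(\mathbf 0,\bI)$ and evaluate $f(\bm_t+\bC_t^{1/2}\bz_i)$;
\STATE Sort the vectors by increasing function value as $\bz_{(1)},\ldots,\bz_{(\lambda)}$, and form
$$\bg=\sum_{i=1}^\lambda w_i\bz_{(i)},\qquad \bG=\sum_{i=1}^\lambda w_i\big(\bz_{(i)}\bz_{(i)}^T-\bI\big);$$
\STATE Set $\bm_{t+1}=\bm_t+\eta_m\bC_t^{1/2}\bg$, and update the covariance by \eqref{xnes}, \eqref{rankmu} or \eqref{cma}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The xNES update \cite{xnes} has separate learning rates for the scale and the shape:
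\begin{equation}\label{xnes}
\bC_{t+1}=\bC_t^{1/2}\exp\big(\eta_\sigma\tau(\bG)\bI+\eta_B\bG^\circ\big)\bC_t^{1/2}.
\end{equation}
Implementations store a different factor of $\bC_t$, which gives the same law by rotation invariance. The rank-$\mu$ update uses nonnegative weights that sum to one, and a single rate $\eta_\sigma=\eta_B$:
\begin{equation}\label{rankmu}
\bC_{t+1}=\bC_t^{1/2}(\bI+\eta_\sigma\bG)\bC_t^{1/2}.
\end{equation}

\subsection{The full CMA-ES}
We follow \cite{hansen2016}. Here $\eta_m=1$, the weights are proportional to $(\log\frac{\lambda+1}{2}-\log i)_+$ and sum to one, and $\mu_w=1/\sum_iw_i^2$. The covariance is stored as $\bC_t=\varsigma_t^2\bM_t$. Two evolution paths start at $\bp_0=\bq_0=\mathbf 0$, and
\begin{equation}\label{cma}
\begin{aligned}
\bp_{t+1}&=(1-c_\sigma)\bp_t+\sqrt{c_\sigma(2-c_\sigma)\mu_w}\,\bg,\\
\varsigma_{t+1}&=\varsigma_t\exp\Big(\frac{c_\sigma}{d_\sigma}\Big(\frac{\|\bp_{t+1}\|}{\E\|\bz\|}-1\Big)\Big),\\
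\bq_{t+1}&=(1-c_c)\bq_t+h_\sigma\sqrt{c_c(2-c_c)\mu_w}\,\bM_t^{1/2}\bg,\\
\bM_{t+1}&=\big(1-c_1-c_\mu+c_1(1-h_\sigma)c_c(2-c_c)\big)\bM_t+c_1\bq_{t+1}\bq_{t+1}^T+c_\mu\bM_t^{1/2}(\bI+\bG)\bM_t^{1/2}.
\end{aligned}
\end{equation}
The switch $h_\sigma$ equals one if $\|\bp_{t+1}\|<\sqrt{1-(1-c_\sigma)^{2(t+1)}}\,(1.4+\frac{2}{n+1})\E\|\bz\|$, and zero otherwise. We only need the case where $n$ is large and $\mu_w\ge n^3$. The default parameters then satisfy $c_c\in(0,1)$ and
\begin{equation}\label{defaults}
c_\sigma=\frac{\mu_w+2}{n+\mu_w+5},\quad d_\sigma=2\sqrt{\frac{\mu_w-1}{n+1}}-1+c_\sigma,\quad c_1=\frac{2}{(n+1.3)^2+\mu_w},\quad c_\mu=1-c_1.
\end{equation}
The negative weights of \cite{hansen2016} are absent in this case, because their total size is capped by $(1-c_1-c_\mu)/(nc_\mu)=0$.

\subsection{What happens when the noise vanishes?}
Fix $(\bm,\bC)$, let $\bx=\bm+\bC^{1/2}\bz$, and suppose that the distribution function $\mathsf F$ of $f(\bx)$ is continuous. Conditioning on one sample shows that the expected updates are
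\begin{equation}\label{expected}
\bar\bg=\E[\psi(\bz)\bz],\qquad\bar\bG=\E[\psi(\bz)(\bz\bz^T-\bI)],\qquad\psi(\bz)=W\big(\mathsf F(f(\bx))\big),
\end{equation}
where $W(s)=\lambda\,\E[w_{1+\mathrm{Bin}(\lambda-1,s)}]$. The associated flow is
\begin{equation}\label{flow}
\dot\bm=\eta_m\bC^{1/2}\bar\bg,\qquad\dot\bC=\bC^{1/2}\big(\eta_\sigma\tau(\bar\bG)\bI+\eta_B\bar\bG^\circ\big)\bC^{1/2}.
\end{equation}
With equal learning rates this is the natural gradient flow of information-geometric optimization \cite{igo}. As in that work, we allow a general weight function. For $K\ge1$, call $W$ {\em $K$-admissible} if it is nonincreasing and
$$|W|\le K,\qquad\int_0^1W(s)(1-2s)\,ds\ge\frac1K.$$
Every bounded nonincreasing $W$ that is not almost everywhere constant is admissible for some $K$. Finite weights are called $K$-admissible if
$$\lambda\max_i|w_i|\le K,\qquad\sum_iw_i\Big(1-\frac{2i}{\lambda+1}\Big)\ge\frac1K.$$
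The last sum equals the integral above, so the corresponding $W$ is then $K$-admissible. For the CMA-ES weights the sum is at least $1/3$, since they are nonincreasing and supported on the better half. Also $\lambda w_1\le C\log\lambda$, so we may take $K=C\log\lambda$.

We also consider the flow with {\em raw values}, where $\psi(\bz)=-f(\bx)$. With equal rates it is the natural gradient flow of $\E f(\bx)$. In all these cases the vector field is continuous for our objective, by dominated convergence, so solutions exist. We do not need their uniqueness.

\section{The Counterexample and Failure of the Flow}\label{sec:flow}
We first define the objective, then compute the expected update near a self-similar trajectory, and finally show that a neighborhood of this trajectory cannot be left.

\subsection{The objective function}
We use two configurations of constants. Configuration A is for \eqref{xnes}, \eqref{rankmu} and \eqref{flow}, where we assume $0<\eta_\sigma\le\eta_m$. Configuration B is for the full CMA-ES.
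\begin{center}
\begin{tabular}{c|cccccc}
&$\kappa$&$b$&$\rho$&$y$&$\omega$&$L$\\\hline
A&$0$&$4/3$&$2\eta_m/\eta_\sigma$&$4\rho/3$&$0$&$4$\\
B&$1/2$&$9/10$&$2$&$18$&$1$&$1$
\end{tabular}
\end{center}
Set $a=1/\varphi(\kappa)$ and $\delta=b-a\Phi(-\kappa)$. Then $a<3$, and $\delta\approx0.080$ in A and $\delta\approx0.024$ in B. In particular $1/50<\delta<1/10$. Throughout we assume
\begin{equation}\label{standing}
K^3y\le c_0\sqrt n,
\end{equation}
where $c_0$ is a sufficiently small absolute constant, and $K=1$ for raw values. Since $y\ge8/3$, this forces $n$ to be large. The constants $c,C$ do not depend on $c_0$. For any $D>0$, define
\begin{equation}\label{objective}
\begin{aligned}
f_0(\bx)&=\|\bx_\perp\|+\frac{1}{\sqrt n}\Big[a\Big(x_1-\frac{y+\kappa}{\sqrt n}\|\bx_\perp\|\Big)_++\delta x_1\Big],\\
f(\bx)&=\max\Big\{f_0(\bx),\,-\frac{\delta}{\sqrt n}(x_1+2D)\Big\}.
\end{aligned}
\end{equation}
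Equivalently, $f$ is the maximum of the three functions
$$\|\bx_\perp\|+\frac{\delta x_1}{\sqrt n},\qquad\Big(1-\frac{a(y+\kappa)}{n}\Big)\|\bx_\perp\|+\frac{(a+\delta)x_1}{\sqrt n},\qquad-\frac{\delta(x_1+2D)}{\sqrt n}.$$
Each is convex and $2$-Lipschitz under \eqref{standing}, and hence so is $f$. The first and third add up to $\|\bx_\perp\|-2\delta D/\sqrt n$. It follows that the unique minimizer is $\bx^*=-D\be_1$, and that
\begin{equation}\label{gap}
f(\mathbf 0)=0,\qquad f(\bx^*)=-\frac{\delta D}{\sqrt n}<-\frac{D}{50\sqrt n}.
\end{equation}
The level sets of a convex function with a unique minimizer have measure zero, so $\mathsf F$ is continuous.

To see the idea, take equal learning rates and the distribution $\mathcal N(y\sigma\be_1,\sigma^2\bI)$. Since $\|\bx_\perp\|\approx\sigma\sqrt n$, the samples see a kink near $x_1=y\sigma$, which is where the mean is. The constant $a$ makes this kink shrink the variance of $x_1$ at the same rate as all the other variances. The constant $y$ makes the mean travel at the same speed as the kink. The picture therefore repeats at every smaller scale, and the mean covers only the finite distance to the origin.

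\subsection{The expected update}
We describe a state $(\bm,\bC)$ by its scale and its deviation from this picture:
$$\sigma=(\det\bC)^{1/(2n)},\qquad\bSigma=\bC/\sigma^2,\qquad\bDelta=\bSigma-\bI,\qquad\bu=\bm/\sigma-y\be_1.$$
The deviation is split into four blocks,
\begin{equation}\label{blocks}
X^1=u_1/L,\qquad X^2=\bu_\perp/L,\qquad X^3=\Delta_{11},\qquad X^4=\bDelta-\Delta_{11}\be_1\be_1^T,
\end{equation}
and we write $|X|=\max_j\|X^j\|$. If $|X|\le1/16$, then $\|\bu\|\le1/2$ and $\|\bDelta\|\le1/8$. The first lemma shows that the weights enter the expected update through one scalar $k$, up to a small error.

\begin{lemma}\label{lem:expected}
Suppose that $W$ is $K$-admissible and $|X|\le1/16$. Let $\varepsilon=K^2y/\sqrt n$ and $\zeta=(\kappa-u_1)/\sqrt{\Sigma_{11}}$, and set
$$\bd=\big(a\Phi(-\zeta)+\delta,\ \bu_\perp\big),\qquad\bH=\mathrm{diag}\big(a\varphi(\zeta)/\sqrt{\Sigma_{11}},1,\ldots,1\big).$$
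There is a number $k$, depending on the state, with $c/(K\sqrt n)\le k\le CK/\sqrt n$ and
\begin{equation}\label{mainestimate}
\big\|\bar\bg+k\bSigma^{1/2}\bd\big\|+\big|\tau(\bar\bG)+k\big|+\big\|\bar\bG^\circ+k(\bSigma^{1/2}\bH\bSigma^{1/2})^\circ\big\|\le C\varepsilon k.
\end{equation}
For raw values, \eqref{mainestimate} holds with $k=\sigma/\sqrt n$.
\end{lemma}
The proof is given in Appendix~\ref{app:expected}. Note that $\varepsilon\le c_0$, and that the bound is uniform in $\sigma$ and $D$.

Collect an update in $Y=(\bg,\tau(\bG),\bG^\circ)$, with the Euclidean norm on the product space, and define $\bar Y$ in the same way from $\bar\bg$ and $\bar\bG$. Up to the learning rates, the first-order effect of $Y$ on $(\bu,\bDelta)$ will be
\begin{equation}\label{velocity}
V^{\bu}(Y)=\bSigma^{1/2}\bg-\frac{\tau(\bG)+\omega\|\bg\|}{\rho}\,(y\be_1+\bu),\qquad V^{\bDelta}(Y)=\bSigma^{1/2}\bG^\circ\bSigma^{1/2}.
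\end{equation}
The term $\omega\|\bg\|$ accounts for the step-size rule of CMA-ES. We split this pair into blocks $V^1,\ldots,V^4$ as in \eqref{blocks}. When $|X|\le1/16$ we have $\|y\be_1+\bu\|/\rho\le10$, so each $V^j$ is $C$-Lipschitz in $Y$. In configuration A it is linear. The next lemma, proved in Appendix~\ref{app:drift}, shows that the expected velocity points inward near each face of a small box.

\begin{lemma}\label{lem:drift}
There is an absolute constant $r\in(0,1/16]$ such that the following holds in both configurations when $c_0$ is small enough. If $|X|\le r$, then $\|\bar Y\|\le Ck$, $\|\bar\bg\|\ge k/2$ and $\tau(\bar\bG)\le-k/2$. If in addition $\|X^j\|\ge0.9r$, then
$$\big\langle X^j,V^j(\bar Y)\big\rangle\le-kr^2/50.$$
\end{lemma}

\subsection{Convergence to a nonoptimal point}
The two lemmas give our first main result. Its initial condition holds in a neighborhood of $(\bm_0,\bC_0)=(y\be_1,\bI)$, where $X_0=0$.

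\begin{theorem}\label{thm:flow}
Let $0<\eta_\sigma\le\eta_m$ and $\eta_B>0$, let $f$ be given by \eqref{objective} in configuration A, and assume \eqref{standing}. Consider the flow \eqref{flow} with a $K$-admissible weight function or with raw values. Every maximal solution with $|X_0|\le r/2$ is defined for all $t\ge0$ and satisfies $\bm_t\to\mathbf 0$ and $\bC_t\to\mathbf 0$. In particular,
$$\lim_{t\to\infty}\|\bm_t-\bx^*\|=D,\qquad\lim_{t\to\infty}f(\bm_t)-f(\bx^*)=\frac{\delta D}{\sqrt n}>0.$$
\end{theorem}
\begin{proof}
Differentiating $\log\det\bC$ gives $\dot\sigma/\sigma=\eta_\sigma\tau(\bar\bG)/2$. Since $\eta_\sigma/2=\eta_m/\rho$, we obtain $\dot\bu=\eta_mV^{\bu}(\bar Y)$ and $\dot\bDelta=\eta_BV^{\bDelta}(\bar Y)$. At a first time when some $\|X^j\|$ reaches $r$, the derivative of $\|X^j\|^2$ would be nonnegative, contradicting Lemma~\ref{lem:drift}. Thus $|X_t|<r$ throughout, and
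$$-C\eta_\sigma k\le\dot\sigma/\sigma\le-\eta_\sigma k/4.$$
On bounded time intervals the state stays in a compact set of nondegenerate Gaussians, so the solution is global. For rank weights, $\sigma_t\le\sigma_0\exp(-c\eta_\sigma t/(K\sqrt n))$. For raw values, $\dot\sigma\le-\eta_\sigma\sigma^2/(4\sqrt n)$. In both cases $\sigma_t\to0$, and $\|\bm_t\|\le(y+1)\sigma_t$.
\end{proof}

\textbf{Remark:} For the natural gradient flow we have $y=8/3$, and the objective does not depend on the weights. With $D=1/3$ the minimizer starts three standard deviations from the mean, although a typical sample lies at distance about $\sqrt n$. The failure therefore cannot be attributed to a narrow initial distribution. Translating and rescaling the objective gives the same conclusion for any prescribed isotropic start.

\section{Lower Bounds with Finite Populations}\label{sec:finite}
We now show that sampling noise needs a very long time to carry the state out of the box. Call $\bz$ {\em regular} if $\|\bz_\perp\|\ge\sqrt n/2$ and $\|\bz\|\le2\sqrt n$. By Gaussian concentration, a standard normal vector is irregular with probability at most $e^{-c_\star n}$, for an absolute constant $c_\star\in(0,1]$ and large $n$.

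Suppose that $|X|\le r$ and $\bz$ is regular. Then $\bv=\bu+\bSigma^{1/2}\bz$ satisfies $\|\bv_\perp\|\ge\sqrt n/4-1/2$ and $|v_1|\le3\sqrt n$, so
\begin{equation}\label{positive}
f(\bm+\bC^{1/2}\bz)\ge\sigma\big(\|\bv_\perp\|-\delta|v_1|/\sqrt n\big)>0.
\end{equation}
Such a sample is worse than the origin. The following lemma, proved in Appendix~\ref{app:conc}, controls the update formed from regular samples.

\begin{lemma}\label{lem:conc}
Fix a state and $K$-admissible weights with $\lambda\le e^{c_\star n/2}$. Draw the $\bz_i$ independently, each conditioned to be regular, and let $\widehat Y$ be the resulting mean of $Y$. Then $\|\widehat Y-\bar Y\|\le CK/n$. Moreover, for every linear functional $\mathcal L$ of norm at most one, every $s\in\mathbb R$ and every $J\ge1$,
\begin{align}
\E\exp\big(s\mathcal L(Y-\widehat Y)\big)&\le\exp(Cs^2K^2n^2/\lambda),\label{mgf}\\
\mathbb P\big[\|Y-\widehat Y\|>CKn\sqrt{J/\lambda}\big]&\le e^{-J}.\label{tail}
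\end{align}
\end{lemma}

\subsection{Natural evolution strategies and the rank-$\mu$ update}
Lemmas~\ref{lem:drift} and~\ref{lem:conc} lead to the following theorem, whose proof is in Appendix~\ref{app:nes}.

\begin{theorem}\label{thm:nes}
Run Algorithm~\ref{alg:es} with update \eqref{xnes} or \eqref{rankmu}, $K$-admissible weights, and $0<\eta_\sigma,\eta_B\le\eta_m\le1$. Let $f$ be given by \eqref{objective} in configuration A. Assume \eqref{standing} and $|X_0|\le r/2$, and suppose that for some $J\in[1,n]$,
$$\lambda/\eta_m\ge K^3n^{5/2}J/c_0.$$
Then for every $N\ge1$, with probability at least $1-6Ne^{-cJ}$, each of the first $N$ evaluated points satisfies $f(\bx)-f(\bx^*)>D/(50\sqrt n)$.
\end{theorem}

For example, take $\lambda=2$, weights $(1/2,-1/2)$, and all learning rates equal to $n^{-4}$. Then $K=3$ and $J=n$ are allowed for large $n$, so $e^{\Omega(n)}$ evaluations are needed. The same holds for the rank-$\mu$ update with the CMA-ES weights, unit learning rates and $\lambda=n^4$.

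\subsection{CMA-ES with default learning rates}
With a large population, the step-size rule multiplies the covariance by about $e^{\|\bg\|}\approx e^{bk}$ in each generation, while selection multiplies it by about $e^{-k}$. A shrinking trajectory therefore requires $b<1$. Configuration B achieves this, with $\delta$ still positive, by placing the kink half a standard deviation behind the mean. The next theorem is proved in Appendix~\ref{app:cma}.

\begin{theorem}\label{thm:cma}
There are absolute constants $n_0$ and $C_0$ such that the following holds for $n\ge n_0$. Run the full CMA-ES with its default parameters, except for a population size that satisfies
$$C_0n^3J\log^4\lambda\le\lambda\le\exp(n^{1/8})$$
for some $J\in[1,n]$. Let $f$ be given by \eqref{objective} in configuration B, and let $|X_0|\le r/2$. Then for every $N\ge1$, with probability at least $1-2Ne^{-cJ}$, each of the first $N$ evaluated points satisfies $f(\bx)-f(\bx^*)>D/(50\sqrt n)$.
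\end{theorem}

Take $D=1$ and start from $\mathcal N(18\be_1,\bI)$, so that the minimizer is at distance $19$. For $\lambda=n^5$, reaching accuracy $1/(50\sqrt n)$ takes $e^{\Omega(n)}$ evaluations with high probability. For $\lambda=\lceil n^{3+\epsilon}\rceil$ with fixed $0<\epsilon\le1$, it takes $\exp(\Omega(n^\epsilon/\log^4n))$ evaluations. By contrast, simple random search reaches this accuracy with polynomially many evaluations \cite{nesterov}, since $f$ is convex and $2$-Lipschitz.

\section{Conclusions}\label{sec:conc}
We have shown that convexity does not protect covariance matrix adaptation from premature convergence. The natural gradient flow can converge to a nonoptimal point from a well-placed initial distribution, and its accurate implementations, including CMA-ES with a large population, can stay trapped for an exponentially long time.

Our results do not cover CMA-ES with the default population $4+\lfloor3\log n\rfloor$. They also do not cover the default xNES rates, for which $\eta_m/\eta_\sigma$ is of order $n^{3/2}/\log n$ and violates \eqref{standing}. For finite populations we bound the escape time, and do not claim that escape never happens. Finally, the objective is nonsmooth, and we have not determined the smallest dimension in which the failure occurs.

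\appendices

\section{Supporting Lemmas}

\begin{lemma}[chi density]\label{lem:chi}
For $n\ge3$, let $p$ and $P$ be the density and distribution function of $\|\bz\|$ on $\mathbb R$, and let $p_j(x)=(x/\sqrt n)^jp(x)$ for $j=0,1,2$. Then
$$p(x)\le Ce^{-(x-\sqrt n)^2/4},\qquad|p_j'|\le C,\qquad|p_j-p|\le C/\sqrt n,$$
$$\int_{-\infty}^x(s^2-n)p(s)\,ds=-xp(x),\qquad p\ge P(1-P)/\sqrt{2\pi}.$$
\end{lemma}
\begin{proof}
On $x>0$ we have $p(x)\propto x^{n-1}e^{-x^2/2}$, with mode $x_0=\sqrt{n-1}$. The second derivative of $\log p$ is at most $-1$ everywhere and at least $-2$ to the right of $x_0$. Integrating the resulting Gaussian bounds gives $1/\sqrt{2\pi}\le p(x_0)\le2/\sqrt\pi$. The first and third claims follow.

Next, $p'(x)=(x_0^2-x^2)p(x)/x$, and $p(x)/x$ is at most $C/\sqrt n$ times the chi density with $n-1$ degrees of freedom. Hence $|p'|\le C$. The function $p_j$ is a multiple, by a factor at most one, of the chi density with $n+j$ degrees of freedom, so $|p_j'|\le C$ as well.

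The integral follows from $(xp)'=(n-x^2)p$. Finally, $p\circ P^{-1}$ is concave on $(0,1)$ because $\log p$ is concave. Its value at $s$ is therefore at least $p(x_0)\min\{s,1-s\}$.
\end{proof}

\begin{lemma}[bounded differences, \cite{blm}]\label{lem:bd}
Let $Z$ be a function of $\lambda$ independent variables with values in a Euclidean space. Suppose that replacing any one variable changes $Z$ by at most $\beta$ in norm. Then $\E\|Z-\E Z\|^2\le\lambda\beta^2/2$. If $Z$ is real, then also $\E e^{s(Z-\E Z)}\le e^{s^2\lambda\beta^2/8}$ for all $s\in\mathbb R$.
\end{lemma}

\begin{lemma}[Ville's inequality, \cite{ville}]\label{lem:ville}
A nonnegative supermartingale that starts at one ever reaches a level $\ell>0$ with probability at most $1/\ell$.
\end{lemma}

\section{Proof of Lemma~\ref{lem:expected}}\label{app:expected}
\begin{proof}
Write a sample as $\bx=\sigma(y\be_1+\bv)$ with $\bv=\bu+\bSigma^{1/2}\bz$. The function $\tilde f(\bz)=f(\bx)/\sigma-\delta y/\sqrt n$ ranks the samples in the same way as $f$. Define
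\begin{align*}
q(\bz)&=\|\bv_\perp\|^2-\|\bz\|^2=\bz^T\bDelta\bz+2\bu^T\bSigma^{1/2}\bz+\|\bu\|^2-v_1^2,\\
h(\bz)&=\tfrac12q(\bz)+a(v_1-\kappa)_++\delta v_1.
\end{align*}

{\em Step 1: polar coordinates.} Let $R=\|\bz\|$, $S=R/\sqrt n$ and $\bz=S\bxi$. Then $\bxi$ is uniform on the sphere of radius $\sqrt n$ and independent of $R$. Put
$$\Gamma=1+|\bxi^T\bDelta\bxi|+|\bu^T\bSigma^{1/2}\bxi|+(\be_1^T\bSigma^{1/2}\bxi)^2.$$
The definitions give
\begin{equation}\label{hbounds}
|q(\bz)|+|v_1|\le C\Gamma(1+S)^2,\qquad|h(\bxi)|\le C\Gamma,\qquad|h(\bz)-h(\bxi)|\le C\Gamma(1+S)|S-1|.
\end{equation}
Since $\det\bSigma=1$, we have $|\Tr\bDelta|\le\|\bDelta\|^2$. Hence $\bz^T\bDelta\bz$ has a bounded fourth moment. An even moment of a homogeneous polynomial can only decrease when $\bz$ is replaced by $\bxi$, because $\E S^{2i}\ge1$ for all integers $i\ge1$. It follows that $\E\Gamma^4\le C$.

A {\em test function} $Q$ is either $\be^T\bz$ with $\|\be\|=1$, or $\bz^T\bB\bz$ with $\bB$ symmetric, $\Tr\bB=0$ and $\|\bB\|=1$. It is homogeneous of degree $j\in\{1,2\}$, and satisfies $\E Q(\bxi)=0$ and $\E Q(\bxi)^2\le2$. In particular, $Q(\bz)$ is orthogonal to functions of $R$. By \eqref{hbounds} and independence,
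\begin{equation}\label{sphere}
\E[h(\bxi)Q(\bxi)]=\E[h(\bz)Q(\bz)]+O(n^{-1/2}),
\end{equation}
and the same holds with $\E[h(\bxi)Q(\bz)]$ on the left.

{\em Step 2: the objective is nearly radial.} We claim that whenever $1/2\le S\le2$,
\begin{equation}\label{expansion}
\Big|\tilde f(\bz)-R-\frac{h(\bxi)}{\sqrt n}\Big|\le\frac{Cy\Gamma^2}{n}\big(1+|R-\sqrt n|\big).
\end{equation}
From $\|\bv_\perp\|^2=R^2+q(\bz)$ we obtain
$$\big|\|\bv_\perp\|-R\big|\le\frac{|q(\bz)|}{R}\le\frac{C\Gamma}{\sqrt n},\qquad\|\bv_\perp\|=R+\frac{q(\bz)}{2R}-\frac{(\|\bv_\perp\|-R)^2}{2R}.$$
The last term is $O(\Gamma^2n^{-3/2})$, and replacing $q(\bz)/(2R)$ by $q(\bz)/(2\sqrt n)$ costs $O(\Gamma|R-\sqrt n|/n)$. In $f_0(\bx)/\sigma$, the argument of the positive part is
$$v_1-\kappa-\frac{y+\kappa}{\sqrt n}\big(\|\bv_\perp\|-\sqrt n\big).$$
Replacing it by $v_1-\kappa$ changes $f_0(\bx)/\sigma$ by $O(y(|R-\sqrt n|+\Gamma)/n)$. Replacing $h(\bz)/\sqrt n$ by $h(\bxi)/\sqrt n$ costs $O(\Gamma|R-\sqrt n|/n)$. Finally, since $y,D>0$ and $2\delta<1$,
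$$0\le\frac{f(\bx)-f_0(\bx)}{\sigma}\le\Big(\frac{|v_1|}{\sqrt n}-\|\bv_\perp\|\Big)_+\le\Big(\frac{C\Gamma}{\sqrt n}-\frac{\sqrt n}{2}\Big)_+\le\frac{C\Gamma^2}{n^{3/2}},$$
where the last step uses $(\alpha-\beta)_+\le\alpha^2/(4\beta)$ for $\beta>0$. This proves \eqref{expansion}.

{\em Step 3: a single threshold.} Fix $\theta\in\mathbb R$, condition on $\bxi$, and let $\theta'=\theta-h(\bxi)/\sqrt n$. The indicators $\one\{\tilde f\le\theta\}$ and $\one\{R\le\theta'\}$ can differ only if $S\notin[1/2,2]$, or if $|R-\theta'|$ is at most the right side of \eqref{expansion}. On the shell $i\le|R-\sqrt n|<i+1$, the second possibility confines $R$ to an interval of length $Cy\Gamma^2(i+2)/n$, and the density is at most $Ce^{-i^2/4}$. The first possibility makes an exponentially small contribution. Summing over the shells gives
\begin{equation}\label{swap}
\E\Big[\big|\one\{\tilde f\le\theta\}-\one\{R\le\theta'\}\big|\,(1+|R-\sqrt n|)^2\,\Big|\,\bxi\Big]\le\frac{Cy\Gamma^2}{n}.
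\end{equation}
The factor $(1+|R-\sqrt n|)^2$ dominates $1$, $S$, $S^2$ and $|S^2-1|$. By Lemma~\ref{lem:chi} and Taylor's theorem, for $j=0,1,2$,
\begin{align*}
\E[\one\{R\le\theta'\}S^j\mid\bxi]&=\int_{-\infty}^\theta p_j(s)\,ds-\frac{p(\theta)h(\bxi)}{\sqrt n}+O(\Gamma^2/n),\\
\E[\one\{R\le\theta'\}(S^2-1)\mid\bxi]&=-\frac{p_1(\theta')}{\sqrt n}=-\frac{p(\theta)}{\sqrt n}+O(\Gamma/n).
\end{align*}
When we multiply the first identity by $Q(\bxi)$ and average, the integral drops out. Using \eqref{sphere}, \eqref{swap} and $\E\Gamma^4\le C$, we obtain, uniformly in $\theta$ and $Q$,
\begin{align}
\E[\one\{\tilde f\le\theta\}Q(\bz)]&=-\frac{p(\theta)}{\sqrt n}\,\E[h(\bz)Q(\bz)]+O(y/n),\label{th1}\\
\E[\one\{\tilde f\le\theta\}(S^2-1)]&=-\frac{p(\theta)}{\sqrt n}+O(y/n),\label{th2}\\
\mathbb P[\tilde f\le\theta]&=P(\theta)+O(n^{-1/2}).\label{th3}
\end{align}
The last line is the case $j=0$, together with $y\le\sqrt n$.

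{\em Step 4: general weights.} Since $W$ is monotone, there is a positive measure $\nu$ on $(0,1)$, of mass at most $2K$, such that $W(s')=\mathrm{const}+\int\one\{s'\le s\}\,d\nu(s)$ for almost every $s'$. It satisfies
$$\int s(1-s)\,d\nu(s)=\int_0^1W(s)(1-2s)\,ds\ge1/K.$$
Let $\theta_s$ be the $s$-quantile of $\tilde f(\bz)$. Then $\psi=\mathrm{const}+\int\one\{\tilde f\le\theta_s\}\,d\nu(s)$ almost surely. Define
$$k=\frac{1}{\sqrt n}\int p(\theta_s)\,d\nu(s).$$
Lemma~\ref{lem:chi} and \eqref{th3} give $s(1-s)/\sqrt{2\pi}-C/\sqrt n\le p(\theta_s)\le C$. With \eqref{standing}, this yields the stated bounds on $k$. Integrating \eqref{th1} and \eqref{th2} against $\nu$, and using $Ky/n\le C\varepsilon k$, we find
\begin{equation}\label{weighted}
\E[\psi Q]=-k\,\E[h(\bz)Q(\bz)]+O(\varepsilon k),\qquad\tau(\bar\bG)=\E[\psi\cdot(S^2-1)]=-k+O(\varepsilon k).
\end{equation}

For raw values, $\psi=\mathrm{const}-\sigma\tilde f$. The remainder $\tilde f-R-h(\bxi)/\sqrt n$ has $L^2$ norm $O(y/n)$. This follows from \eqref{expansion} when $1/2\le S\le2$, and from $|\tilde f|\le C(y+R)$ and the Gaussian tail of $R$ otherwise. We also have $\E[RQ(\bz)]=0$, $\E[h(\bxi)(S^2-1)]=0$ and $\E[R(S^2-1)]=\E R/n=n^{-1/2}+O(1/n)$. Thus \eqref{weighted} holds with $k=\sigma/\sqrt n$.

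{\em Step 5: the Gaussian integrals.} We have $h(\bz)=F(\bv)-R^2/2$, where
$$F(\bv)=\tfrac12\|\bv_\perp\|^2+a(v_1-\kappa)_++\delta v_1.$$
The gradient and Hessian of $\bu\mapsto\E F(\bu+\bSigma^{1/2}\bz)$ are $\bd$ and $\bH$. Computing the same derivatives by differentiating the Gaussian density gives
$$\E[F(\bv)\bz]=\bSigma^{1/2}\bd,\qquad\E[F(\bv)(\bz\bz^T-\bI)]=\bSigma^{1/2}\bH\bSigma^{1/2}.$$
The term $R^2/2$ is orthogonal to every test function. Substituting into \eqref{weighted} and taking the supremum over $\be$ and $\bB$ proves \eqref{mainestimate}.
\end{proof}

\section{Proof of Lemma~\ref{lem:drift}}\label{app:drift}
\begin{proof}
In this proof $\simeq$ means equality up to $O(|X|^2+\varepsilon)$. We have $\zeta\simeq\kappa-u_1-\kappa\Delta_{11}/2$. Since $a\varphi(\kappa)=1$ and $a\Phi(-\kappa)+\delta=b$,
$$\bd\simeq b\be_1+\bu+\frac\kappa2\Delta_{11}\be_1,\qquad H_{11}\simeq1+\kappa u_1+\frac{\kappa^2-1}{2}\Delta_{11}.$$
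Moreover, $\bSigma^{1/2}\bH\bSigma^{1/2}-\bI\simeq\bDelta+(H_{11}-1)\be_1\be_1^T$. The right side has bounded trace, so passing to its traceless part changes it by $O(n^{-1/2})=O(\varepsilon)$. Lemma~\ref{lem:expected} now gives
\begin{align*}
-\tau(\bar\bG)/k&\simeq1,&\|\bar\bg\|/k&\simeq b+u_1+\frac{\kappa+b}{2}\Delta_{11},\\
-\bSigma^{1/2}\bar\bg/k&\simeq b\be_1+\bu+\frac\kappa2\Delta_{11}\be_1+b\bDelta\be_1,&-V^{\bDelta}(\bar Y)/k&\simeq\bDelta+\Big(\kappa u_1+\frac{\kappa^2-1}{2}\Delta_{11}\Big)\be_1\be_1^T.
\end{align*}
The first three claims follow when $r$ and $c_0$ are small.

We substitute these expressions into \eqref{velocity}. The errors are multiplied by at most $\|y\be_1+\bu\|/\rho\le10$. The constant term of $-V^{\bu}(\bar Y)/k$ is $\big(b-y(1-\omega b)/\rho\big)\be_1$, which vanishes in both configurations. The linear terms are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
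\begin{tabular}{c|c|c}
&A&B\\\hline
$-V^1(\bar Y)/k$&$(1-1/\rho)X^1+\frac13X^3$&$9.95X^1+7.45X^3$\\
$-V^2(\bar Y)/k$&$(1-1/\rho)X^2+\frac13(\bDelta\be_1)_\perp$&$0.95X^2+0.9(\bDelta\be_1)_\perp$\\
$-V^3(\bar Y)/k$&$\frac12X^3$&$0.625X^3+0.5X^1$\\
$-V^4(\bar Y)/k$&$X^4$&$X^4$
\end{tabular}
\end{center}
Recall that $\rho\ge2$, and note that $\|(\bDelta\be_1)_\perp\|\le\|X^4\|/\sqrt2$. Each entry is therefore $\alpha_jX^j$, with $\alpha_j\ge1/2$, plus a term of norm at most $0.8\alpha_j|X|$. Choose first $r$ and then $c_0$ so that the neglected error $C(r^2+\varepsilon)$ is at most $r/40\le0.05\alpha_jr$. If $0.9r\le\|X^j\|\le|X|\le r$, then
$$\big\langle X^j,V^j(\bar Y)\big\rangle\le-k\alpha_j\|X^j\|\big(\|X^j\|-0.85r\big)\le-kr^2/50.$$
\end{proof}

\section{Proof of Lemma~\ref{lem:conc}}\label{app:conc}
\begin{proof}
Write $Y=\sum_iw_i\Psi(\bz_{(i)})$, where $\Psi(\bz)=(\bz,\|\bz\|^2/n-1,(\bz\bz^T)^\circ)$ has norm at most $C(1+\|\bz\|^2)$. For unconditioned samples, $\E\|Y\|^2\le CK^2n^2$, and some sample is irregular with probability $\pi_0\le e^{-c_\star n/2}$. For regular samples, $\|Y\|\le CKn$. The Cauchy--Schwarz inequality gives
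$$\|\bar Y-\widehat Y\|\le\pi_0\|\widehat Y\|+CKn\sqrt{\pi_0}\le CK/n.$$

Now replace one regular sample by another, breaking any ties by index. The other samples whose ranks change occupy consecutive ranks and each move by one place. Their weights change by at most $w_1-w_\lambda\le2K/\lambda$ in total. The replaced sample has weight at most $K/\lambda$ in absolute value, before and after. Hence $Y$ changes by at most $CKn/\lambda$.

Applying Lemma~\ref{lem:bd} to $\mathcal L(Y)$ gives \eqref{mgf}. Applying it to $Y$ gives $\E\|Y-\widehat Y\|\le CKn/\sqrt\lambda$. Applying it to $\|Y-\widehat Y\|$, followed by a Chernoff bound, gives \eqref{tail}.
\end{proof}

\section{Proof of Theorem~\ref{thm:nes}}\label{app:nes}
\begin{proof}
{\em Reduction.} We prove the bound with $c=c_\star/2$, so we may assume $N\le e^{c_\star n/2}$. Condition on the first $N$ Gaussian vectors being regular. This discards probability at most $Ne^{-c_\star n}$ and leaves them independent. Let $T=\lceil N/\lambda\rceil-1$ be the number of updates before the $N$th evaluation. By \eqref{gap} and \eqref{positive}, it suffices to show that $|X_t|\le r$ for all $t\le T$. This is immediate if $T=0$. Otherwise $\lambda<N$, so Lemma~\ref{lem:conc} applies in each generation, conditionally on the past. Let $\mathcal E$ be the event that
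$$\|Y_t-\widehat Y_t\|\le CKn\sqrt{J/\lambda}\qquad\text{for all }t<T.$$
It has probability at least $1-Te^{-J}$.

{\em One step.} Let $k_-=c/(K\sqrt n)$ be the lower bound in Lemma~\ref{lem:expected}. The hypotheses give
\begin{equation}\label{small}
\eta_mK^2n^2J/\lambda\le Cc_0k_-,\qquad K/n\le Cc_0k_-,\qquad k_t\le Cc_0
\end{equation}
whenever $|X_t|\le r$. On $\mathcal E$, at any such time, it follows that $\eta_m\|Y_t\|^2\le Cc_0k_t$ and $\eta_m\|Y_t\|\le Cc_0$.

Both covariance updates can be written as $\bC_{t+1}=\bC_t^{1/2}\exp(\beta\bI+\bT)\bC_t^{1/2}$, where $\Tr\bT=0$ and
$$\beta=\eta_\sigma\tau(\bG)+O(\eta_\sigma^2\|Y_t\|^2),\qquad\bT=\eta_B\bG^\circ+O(\eta_B^2\|Y_t\|^2).$$
For \eqref{xnes} the errors are zero. For \eqref{rankmu}, factor the scalar $1+\eta_\sigma\tau(\bG)$ out of $\bI+\eta_\sigma\bG$ and expand the logarithm of each factor. In the normalized variables the update is exactly
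\begin{equation}\label{exact}
y\be_1+\bu_{t+1}=e^{-\beta/2}\big(y\be_1+\bu_t+\eta_m\bSigma_t^{1/2}\bg\big),\qquad\bSigma_{t+1}=\bSigma_t^{1/2}e^{\bT}\bSigma_t^{1/2}.
\end{equation}
Put $\eta_1=\eta_2=\eta_m$ and $\eta_3=\eta_4=\eta_B$. Since $\eta_\sigma\|y\be_1+\bu_t\|\le C\eta_m$, expanding \eqref{exact} gives
$$X^j_{t+1}=X_t^j+\eta_jV_t^j(Y_t)+O(\eta_j^2\|Y_t\|^2).$$
For small $c_0$, each block thus moves by at most $r/20$.

Define $Z_t^j=2\langle X_t^j,V_t^j(Y_t-\widehat Y_t)\rangle$ before the first time that $|X_t|>r$, and $Z_t^j=0$ from then on. Since $V_t^j$ is linear, \eqref{small} yields, on $\mathcal E$ and before that time,
$$\|X_{t+1}^j\|^2-\|X_t^j\|^2\le\eta_j\Big(2\big\langle X_t^j,V_t^j(\bar Y_t)\big\rangle+Z_t^j+Cc_0k_t\Big).$$
If $\|X_t^j\|\ge0.9r$ and $c_0$ is small, Lemma~\ref{lem:drift} bounds the right side by $\eta_j(Z_t^j-k_-r^2/50)$.

{\em Escape.} Suppose that $\mathcal E$ holds and the first exit occurs at time $t_1\le T$, through block $j$. Let $t_0$ be the first time of the final stretch on which $\|X_t^j\|\ge0.9r$. Then $t_0\ge1$ and $\|X_{t_0}^j\|\le0.95r$. Summing the preceding bound gives
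\begin{equation}\label{excursion}
\sum_{t=t_0}^{t_1-1}\Big(Z_t^j-\frac{k_-r^2}{50}\Big)\ge\frac{r^2}{20\eta_m}.
\end{equation}
Now fix deterministic $t_0$ and $j$, and let $s=ck_-r^2\lambda/(K^2n^2)$ with a sufficiently small constant. By \eqref{mgf}, the exponential of $s$ times the left side of \eqref{excursion} is a supermartingale in $t_1$. Lemma~\ref{lem:ville} and \eqref{small} show that \eqref{excursion} holds for some $t_1\le T$ with probability at most
$$\exp\Big(-\frac{sr^2}{20\eta_m}\Big)\le\exp(-cr^4J/c_0)\le e^{-J},$$
provided $c_0$ is small. There are at most $4T$ pairs $(t_0,j)$. The total failure probability is at most $Ne^{-c_\star n}+5Te^{-J}\le6Ne^{-c_\star J/2}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:cma}}\label{app:cma}
\begin{proof}
The weights are admissible with $K=C\log\lambda\le Cn^{1/8}$, so \eqref{standing} holds for large $n_0$. For large $C_0$ we also have
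$$\mu_w\ge\frac{1}{w_1}\ge\frac{\lambda}{K}\ge n^3,\qquad Kn\sqrt{J/\lambda}\le\frac{c_0}{K\sqrt n}.$$
Use the conditioning and the event $\mathcal E$ from the reduction in Appendix~\ref{app:nes}. Together they fail with probability at most $2Ne^{-c_\star J/2}$. On $\mathcal E$ we prove by induction that, for all $t\le T$,
$$|X_t|\le r,\qquad\|\bp_t\|\le\sqrt{\mu_w},\qquad\bq_t=\mathbf 0.$$
These hold at $t=0$. Assume them at some $t<T$. Lemmas~\ref{lem:expected}--\ref{lem:conc} give $\|Y_t-\bar Y_t\|\le Cc_0k_t$ and $\|Y_t\|\le Ck_t\le Cc_0$. In particular $k_t/3\le\|\bg\|\le1/2$.

{\em The paths.} By \eqref{defaults}, $1-c_\sigma=O(n^{-2})$ and $d_\sigma=2\sqrt{\mu_w/n}\,(1+O(1/n))$. Hence
$$\bp_{t+1}/\sqrt{\mu_w}=\bg+O(n^{-2}),$$
so $\|\bp_{t+1}\|\le\sqrt{\mu_w}$. Also $\|\bp_{t+1}\|\ge n^{3/2}k_t/4\ge cn/K\ge2\sqrt n$. Therefore $h_\sigma=0$ and $\bq_{t+1}=\mathbf 0$. Since $\E\|\bz\|=\sqrt n\,(1+O(1/n))$ and $1/d_\sigma=O(1/n)$,
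$$\log(\varsigma_{t+1}/\varsigma_t)=\tfrac12\|\bg\|+O(1/n).$$

{\em The covariance.} Since $c_\mu=1-c_1$,
$$\bM_{t+1}=\bM_t^{1/2}\big[c_1c_c(2-c_c)\bI+(1-c_1)(\bI+\bG)\big]\bM_t^{1/2}.$$
As $c_1\le2n^{-3}$, the matrix in brackets is $\bI+\bG+O(n^{-2})$. Expanding its logarithm as before, we obtain \eqref{exact} with $\eta_m=1$ and
$$\beta=\tau(\bG)+\|\bg\|+O(k_t^2+1/n),\qquad\bT=\bG^\circ+O(k_t^2+1/n).$$
Both errors are $O(c_0k_t)$. In configuration B we have $\rho=2$ and $\omega=1$, and the maps $V_t^j$ are $C$-Lipschitz. Thus
$$X_{t+1}^j=X_t^j+V_t^j(Y_t)+O(c_0k_t)=X_t^j+V_t^j(\bar Y_t)+O(c_0k_t).$$

{\em The box.} Each block moves by at most $Ck_t\le r/20$. A block with $\|X_t^j\|<0.9r$ therefore still has norm at most $r$ after the update. For any other block, Lemma~\ref{lem:drift} gives
$$\|X_{t+1}^j\|^2-\|X_t^j\|^2\le-k_tr^2/25+Cc_0k_t\le0$$
when $c_0$ is small. This completes the induction, and the theorem follows from \eqref{gap} and \eqref{positive}.
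\end{proof}

\end{document}
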